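# Optimality in quadratic bilevel programming with a fixed number of second-order cones: a slice rank dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel programs with rational data, a quadratic upper level problem, and a convex quadratic lower level problem with constraint $A(x)y+b(x)\in\mathcal K$. Here $A$ and $b$ are affine and $\mathcal K$ is a product of second-order cones. Suppose that the number of cones, the number of upper level inequalities and the slice rank of the linear part of $A$ are bounded. Then local optimality, global optimality and the Lipschitz-like property of the solution mapping are decided exactly in polynomial time. All dimensions may grow, and no constraint qualification is assumed. Conversely, on every class of linear parts that is closed under rational linear substitutions and has unbounded slice rank, deciding local optimality is $\forall\mathbb R$-complete. This holds even for one cone and a convex objective, under nondegeneracy and strict complementarity.

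**MSC:** 90C33; 90C46; 90C60; 14P10

**Keywords:** bilevel programming; second-order cone; local optimality; Lipschitz-like property; slice rank; polynomial time

## 1 Introduction

We study the *bilevel program* (BP)

$$\min\ f(x,y)\quad\text{s.t.}\quad y\in S(x),\ \ (x,y)\in U, \tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the set of minimizers of

$$\min_y\ \psi(x,y)\quad\text{s.t.}\quad A(x)y+b(x)\in\mathcal K. \tag{2}$$

The cone is $\mathcal K=\mathcal K^{p_1}\times\dots\times\mathcal K^{p_k}\times\{0\}^{p_0}\subseteq\mathbb R^p$, where

$$\mathcal K^{d}=\{(z_0,z_1)\in\mathbb R\times\mathbb R^{d-1}: z_0\ge\|z_1\|\}$$

is the *second-order cone*. A linear inequality counts as one cone $\mathcal K^1$.

Throughout, $f$ and $\psi$ are polynomials of degree at most two, $\psi$ is convex in $y$, and $A(\cdot)$, $b(\cdot)$ are affine. The set $U$ is defined by any number of linear equations and by $\ell$ inequalities of degree at most two. All data are rational. With $F=\nabla_y\psi$ and $\Omega(x)$ the feasible set of (2), convexity gives

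$$S(x)=\{y\in\Omega(x):\langle F(x,y),y'-y\rangle\ge0\ \ \forall y'\in\Omega(x)\}. \tag{3}$$

Zhang, Wang and Sun [1], continuing [2], sought a condition that is both necessary and sufficient for local optimality in (1) with one cone. They computed the coderivative of $S$ under nondegeneracy, strict complementarity and calmness, and proposed a first-order condition ([1], Theorem 3.2). That condition is not sufficient; see Example 3.1. Later work provides exact normal cones to the complementarity set [3], and second-order conditions for bilevel programs with a regular lower level [4]. Neither gives a test that settles every point.

Some restriction is unavoidable. Checking local optimality is already NP-hard for linear bilevel programs [5], and polynomial bilevel programs can express any semialgebraic function [6]. Linear bilevel programs become polynomially solvable when the number of follower variables or constraints is fixed [7, 8]. Those results allow many upper level inequalities, but they are specific to polyhedra.

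We determine when an exact and efficient test exists for a fixed number of cones. The answer depends on one invariant of $B(x):=A(x)-A(0)$, or equivalently of the *coupling form* $T(x,y,\lambda)=\langle\lambda,B(x)y\rangle$. A *slice decomposition* writes $B(x)$ as a sum of terms of the types

$$\langle a,x\rangle M,\qquad (Mx)a^T,\qquad a(Mx)^T, \tag{4}$$

with constant vectors $a$ and matrices $M$. The least number $r$ of terms is the *slice rank* [9]. Thus $r=0$ if $A$ is constant. Also, $r$ is small if the dependence on $x$ passes through a few leader variables, a few columns, a few rows, or any mixture of these. Put

$$\sigma=k+\ell+r+1.$$

We prove the following.

1. For bounded $\sigma$, local and global optimality are decided in polynomial time, and an optimal solution is computed if one exists. The Lipschitz-like property of $S$ is also decided. So is optimality in the pessimistic problem, if $f$ is affine in $y$ and $U$ involves only $x$. No constraint qualification is needed (Theorem 3.2).
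2. On a class of coupling forms closed under rational linear substitutions, with $k\ge1$ and $\ell$ fixed, deciding local optimality is either polynomial or $\forall\mathbb R$-complete, according as the slice rank is bounded or unbounded (Theorem 3.3).
3. Under Slater's condition, and given a rational slice decomposition, the local optimality test has an exponent linear in $\sigma$. This is optimal under the exponential time hypothesis (Theorem 3.4).

The closest algorithmic results concern a fixed number of quadratic constraints [10–12]. They do not apply to (1) as it stands: the KKT system of (2) has an unbounded number of bilinear equations, and it does not describe $S$ when Slater's condition fails. We show that $\operatorname{gph}S$ is nevertheless a projection of a set cut out by $O(\sigma^2)$ quadrics.

Three known ideas enter the proofs. The perturbation and Cramer's rule argument in Lemma 3.1 is adapted from Grigoriev and Pasechnik [11]. Lemma 3.2 is facial reduction [13, 14]; a different exact dual for second-order cone programs is given in [15]. Lemma 3.3 is an algorithmic version, over $\mathbb Q$, of the universality of high rank tensors [16, 17], and uses a tangent space argument as in [18].

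Section 2 collects definitions and cited results. Section 3 contains the theorems, their proofs and an example. Section 4 concludes.

## 2 Preliminaries

We write $E^*$ for the dual of a cone $E$, $\operatorname{ri}$ for the relative interior, and $J=\operatorname{diag}(1,-1,\dots,-1)$. The faces of $\mathcal K^d$ are the cone itself, its boundary rays and $\{0\}$. For $\lambda\in\mathcal K^d$, the face $\mathcal K^d\cap\lambda^\perp$ equals $\mathcal K^d$ if $\lambda=0$, equals $\mathbb R_+J\lambda$ if $\lambda_0=\|\lambda_1\|>0$, and equals $\{0\}$ otherwise.

Running times refer to the Turing model, and $L$ is the bit size of the densely encoded input. A *real algebraic point* is given as $(g_1(\theta),\dots,g_d(\theta))$, where $g_0,\dots,g_d\in\mathbb Q[t]$ and $\theta$ is the only root of $g_0$ in a given rational interval. The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to the truth of a universal sentence over the reals. It contains coNP, and the complements of its members form $\exists\mathbb R$.

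**Definition 2.1** A feasible point $\bar\zeta=(\bar x,\bar y)$ of (1) is *B-stationary* if $f(\zeta)-f(\bar\zeta)\ge-o(\|\zeta-\bar\zeta\|)$ for feasible $\zeta\to\bar\zeta$.

When $U$ is the whole space, B-stationarity for $f=\langle v,y\rangle-\langle u,x\rangle$ means that $u$ belongs to the regular coderivative $\widehat D^*S(\bar x,\bar y)(v)$.

**Definition 2.2** The mapping $S$ is *Lipschitz-like* at $(\bar x,\bar y)\in\operatorname{gph}S$ with constant $\kappa\ge0$ if

$$\operatorname{dist}(y,S(x'))\le\kappa\|x-x'\|$$

for all $x,x'$ near $\bar x$ and all $y\in S(x)$ near $\bar y$. The infimum of such $\kappa$ is the *exact bound*.

Both notions in Definition 2.2 depend only on $\operatorname{gph}S$ near $(\bar x,\bar y)$.

**Definition 2.3** *Slater's condition* (SCQ) holds at $x$ if $A(x)y+b(x)\in\operatorname{ri}\mathcal K$ for some $y$. Let $y\in S(x)$ and $z=A(x)y+b(x)$. *Nondegeneracy* (CNC) means $A(x)\mathbb R^m+\operatorname{lin}T_{\mathcal K}(z)=\mathbb R^p$. *Strict complementarity* (SC) means that every $\lambda\in N_{\mathcal K}(z)$ with $F(x,y)+A(x)^T\lambda=0$ lies in $\operatorname{ri}N_{\mathcal K}(z)$.

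We use the following results.

**Proposition 2.1** ([19], Theorem 14.16) *Consider prenex formulas over the reals with boundedly many free variables and quantifier blocks. Let one block have $h\ge1$ variables and the others bounded size. Suppose the formula involves at most $t$ integer polynomials of degree at most $d$, where $t,d\ge2$, with coefficients of bit size at most $\tau$. Then an equivalent quantifier-free formula is computed in time $(td)^{O(h)}$ times a polynomial in $\tau$ and the length of the formula. Its coefficients have bit size $\tau d^{O(h)}$.*

**Proposition 2.2** ([11], Theorem 1.2) *For fixed $s$, a real solution of $s$ rational quadratic equations in any number of variables is computed exactly in polynomial time, if one exists.*

**Proposition 2.3**

(a) ([20], Lemma 3.9) *It is $\exists\mathbb R$-complete to decide whether rational polynomials of degree at most two have a common zero in the unit ball.*

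(b) ([21]) *Under the exponential time hypothesis (ETH), there is no computable function $g$ for which the existence of a $q$-clique in an $N$-vertex graph can be decided in time $g(q)N^{o(q)}$.*

## 3 Main results

We first introduce formulas whose cost is measured independently of dimension.

**Definition 3.1** A *formula of length $s$* is built by conjunction, disjunction and existential quantification from $s$ atoms. An atom is one of the following:

- $g=0$, $g\ge0$ or $g>0$, where $g$ is a rational polynomial of degree at most two;
- a system of rational linear equations, of any size;
- a vector equation $w=tv$, where $t$ is a scalar variable and $v,w$ are vectors of variables.

The number of variables is unrestricted.

**Lemma 3.1** *Let a formula of length $s$ and bit size $L$ be given.*

(a) *It can be converted in polynomial time into an existentially quantified system of $O(s)$ quadratic equations.*

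(b) *If it has at most three free scalar variables, an equivalent quantifier-free first-order formula is computed in time $L^{O(s)}$.*

*Proof* (a) Move the quantifiers to the front. To each subformula attach a new scalar $e$ and defining equations, so that the subformula holds exactly when $e$ can be made zero.

For $g=0$ take $e=g$. For $g\ge0$ take $e=g-u^2$. For $g>0$ take $\alpha=g$, $\beta=u^2$, $e=\alpha\beta-1$. In each case $u$ is a new variable. For a linear system, let $e$ be the sum of the squared residuals. For $w=tv$ take

$$\alpha=\|v\|^2,\qquad \beta=t\alpha-2\langle v,w\rangle,\qquad e=\|w\|^2+t\beta,$$

so that $e=\|w-tv\|^2$. For a disjunction take $e=e_1e_2$, and for a conjunction take $e=e_1^2+e_2^2$. Finally, require $e=0$ for the whole formula.

(b) We may assume that there are three free variables $\xi_1,\xi_2,\xi_3$. Homogenize the equations from (a) with a variable $\xi_0$, and append the forms $\xi_0^2,\xi_0\xi_1,\xi_0\xi_2,\xi_0\xi_3$. This gives a map

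$$q(\xi)=(\langle\xi,Q_i\xi\rangle)_{i=1}^t,\qquad \xi\in\mathbb R^\nu,$$

with symmetric $Q_i$ and $t=O(s)$. Let $W$ be the image of the unit sphere under $q$. A point $a\in\mathbb R^3$ satisfies the formula exactly when $\vartheta(0,\dots,0,1,a)\in W$ for some $\vartheta>0$. We describe $W$ in three steps.

Step 1. Put $Q_0=Q_{t+1}=0$, $D_i=\operatorname{diag}(1^i,2^i,\dots,\nu^i)$, and

$$P(\delta,\mu)=\sum_{i=0}^{t+1}\mu_i(Q_i+\delta D_i).$$

Consider the points $(\delta_0:\delta_1)$ of the complex projective line for which $\sum_i\mu_i(\delta_0Q_i+\delta_1D_i)$ has corank at least $t+2$ for some complex $\mu\ne0$. They form a Zariski closed set, being the projection of a closed subset of $\mathbb P^1\times\mathbb P^{t+1}$. This set omits $(0:1)$, because a nonzero polynomial of degree at most $t+1$ has at most $t+1$ roots. It is therefore finite. Hence, for all small $\delta>0$ and all $\mu\neq0$, the corank of $P(\delta,\mu)$ is at most $t+1$.

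Step 2. Let $I\subseteq\{1,\dots,\nu\}$ with $1\le|I|\le t+1$, and let $I'$ be its complement. Define a polynomial map $\phi_I(\delta,\mu,u)\in\mathbb R^\nu$, for $u\in\mathbb R^I$, whose components on $I$ and $I'$ are

$$\det(P_{I'I'})\,u\qquad\text{and}\qquad-\operatorname{adj}(P_{I'I'})P_{I'I}\,u.$$

Let $W_I$ be the closure of $\{q(\phi_I)/\|\phi_I\|^2:\phi_I\ne0\}$. We claim that

$$W=\bigcup_I W_I. \tag{5}$$

Each $W_I$ lies in the compact set $W$. Conversely, let $w\in W$. For small $\delta>0$, let $\xi^\delta$ minimize

$$\sum_{i=1}^t\big(\langle\xi,(Q_i+\delta D_i)\xi\rangle-w_i\big)^2+\delta\langle\xi,D_{t+1}\xi\rangle$$

on the unit sphere. Comparison with a preimage of $w$ shows that the minimum is $O(\delta)$. Thus $q(\xi^\delta)\to w$ as $\delta\downarrow0$.

Since $D_0$ is the identity, the Lagrange condition reads $P(\delta,\mu)\xi^\delta=0$ for some $\mu$ with $\mu_{t+1}=1$. A symmetric matrix has a nonsingular principal submatrix whose order is its rank. By Step 1, $P_{I'I'}$ is therefore nonsingular for some admissible $I$. Then $\phi_I(\delta,\mu,\xi^\delta_I)=\det(P_{I'I'})\xi^\delta$, and so $q(\xi^\delta)\in W_I$. The union in (5) is closed, which proves the claim.

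Step 3. By (5), the given formula is equivalent to the disjunction over $I$ of

$$\exists\vartheta>0\ \ \forall\varepsilon>0\ \ \exists(\delta,\mu,u):\quad \big\|q(\phi_I)-\vartheta\|\phi_I\|^2(0,\dots,0,1,a)\big\|^2<\varepsilon\|\phi_I\|^4 .$$

There are $\nu^{O(t)}$ sets $I$. Each displayed polynomial has $O(t)$ variables and degree $O(\nu)$, and is computed by interpolation in time $L^{O(t)}$. Apply Proposition 2.1 to each $I$ separately. $\square$

The next lemma replaces a universal quantifier over a conic set by existential ones.

**Lemma 3.2** *Let $A\in\mathbb R^{p\times m}$, $z\in\mathcal K$, $c\in\mathbb R^m$, $\gamma\in\mathbb R$ and $N=2k+1$. The statement*

$$\langle c,d\rangle\ge-\gamma\quad\text{whenever } z+Ad\in\mathcal K \tag{6}$$

*holds if and only if there are $\lambda^1,\dots,\lambda^N\in\mathbb R^p$ such that, with $E_0=\mathcal K$ and $E_j=E_{j-1}\cap(\lambda^j)^\perp$,*

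$$\begin{aligned}&\lambda^j\in E_{j-1}^*&&(j\le N),\\ &A^T\lambda^j=0,\quad\langle\lambda^j,z\rangle=0&&(j<N),\\ &A^T\lambda^N=c,\quad\langle\lambda^N,z\rangle\le\gamma .\end{aligned}\tag{7}$$

*If $z+\operatorname{Im}A$ meets $\operatorname{ri}\mathcal K$, the same is true with $N=1$.*

*Proof* Put $V=z+\operatorname{Im}A$. The second line of (7) says that $\lambda^j$ vanishes on $V$, so it implies $V\cap\mathcal K\subseteq E_j$ for $j<N$. If (7) holds and $z+Ad\in\mathcal K$, then

$$\langle c,d\rangle=\langle\lambda^N,z+Ad\rangle-\langle\lambda^N,z\rangle\ge-\gamma.$$

Conversely, assume (6). We choose $\lambda^j$, $j<N$, recursively. If $V$ meets $\operatorname{ri}E_{j-1}$, take $\lambda^j=0$. Otherwise, by [22], Theorem 11.2, some $\lambda^j$ takes a constant value $\alpha$ on $V$ and larger values on $\operatorname{ri}E_{j-1}$. As $E_{j-1}$ is a cone, $\alpha\le0$ and $\lambda^j\in E_{j-1}^*$. As $z\in E_{j-1}$, also $\alpha\ge0$. So the second line of (7) holds, and $E_j$ is a proper face of $E_{j-1}$.

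A strictly decreasing chain of faces of $\mathcal K$ has at most $2k$ steps. Hence $V$ meets $\operatorname{ri}E_{N-1}$. Strong duality with dual attainment therefore holds for $\inf\{\langle c,d\rangle:z+Ad\in E_{N-1}\}$, whose value is at least $-\gamma$. A dual solution is the required $\lambda^N$. If $V$ meets $\operatorname{ri}\mathcal K$, only this last step is needed. $\square$

**Theorem 3.1** *Suppose that a rational slice decomposition of $B$ with $r$ terms is given. Then formulas of length $O(\sigma^2)$ can be constructed in polynomial time for the following relations:*

(a) *$y\in S(x)$;*

(b) *$y\in S(x)$, and $\langle c,y'-y\rangle\ge-\gamma$ for all $y'\in S(x)$, where $x,y,c,\gamma$ are free.*

*If SCQ holds at every $x$, the formula for* (a) *can be taken of length $O(\sigma)$.*

*Proof* The three terms in (4), applied to $y$, give

$$\langle a,x\rangle My,\qquad\langle a,y\rangle Mx,\qquad\langle Mx,y\rangle a.$$

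Their transposes, applied to $\lambda$, give

$$\langle a,x\rangle M^T\lambda,\qquad\langle Mx,\lambda\rangle a,\qquad\langle a,\lambda\rangle Mx.$$

Each of these is expressed by boundedly many atoms. Hence the relations $z=A(x)y+b(x)$ and $c=A(x)^T\lambda$ have length $O(r+1)$. The relation $z\in\mathcal K$ has length $O(k+1)$.

Next we express the conditions on faces in (7). They split over the factors of $\mathcal K$, and the zero factor imposes nothing. Encode a face $E$ of $\mathcal K^d$ by a pair $(e,v)$, where $e=1$ means $E=\mathcal K^d$ and $e=0$ means $E=\mathbb R_+v$. The relation "$\lambda\in E^*$, and $(e',v')$ encodes $E\cap\lambda^\perp$" is expressed by the disjunction of five cases:

$$\begin{array}{lll}
e=1,&\lambda=0,&e'=1;\\
e=1,&\lambda_0>0,\ \lambda_0^2=\|\lambda_1\|^2,&e'=0,\ v'=J\lambda;\\
e=1,&\lambda_0>0,\ \lambda_0^2>\|\lambda_1\|^2,&e'=0,\ v'=0;\\
e=0,&\langle\lambda,v\rangle=0,&e'=0,\ v'=v;\\
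e=0,&\langle\lambda,v\rangle>0,&e'=0,\ v'=0.
\end{array}$$

Starting from $e=1$ in each factor, we obtain a formula of length $O(N(k+r+1))$ for (7) with $A=A(x)$.

By (3), $y\in S(x)$ exactly when $z=A(x)y+b(x)\in\mathcal K$ and (6) holds with $A=A(x)$, $c=F(x,y)$ and $\gamma=0$. Lemma 3.2 now gives (a), including the shorter formula under SCQ.

For (b), let $y\in S(x)$ and $H=\nabla^2_{yy}\psi$. If $y+d\in\Omega(x)$, both terms on the right of

$$\psi(x,y+d)-\psi(x,y)=\langle F(x,y),d\rangle+\tfrac12\langle d,Hd\rangle$$

are nonnegative. Therefore $y+d\in S(x)$ if and only if

$$\big(z+A(x)d,\ Hd,\ -\langle F(x,y),d\rangle\big)\in\mathcal K\times\{0\}^m\times\mathcal K^1 .$$

Apply Lemma 3.2 to this system, which has $k+1$ cones. Its transposed matrix sends $(\lambda,\eta,t)$ to $A(x)^T\lambda+H\eta-tF(x,y)$. This is again expressed by $O(r+1)$ atoms, so the preceding count applies. $\square$

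We now show that a slice decomposition need not be supplied, and that large slice rank has a rigid consequence. We use an elementary fact. The form $T$ has slice rank at most $r$ exactly when it vanishes on a product $X'\times Y'\times\Lambda'$ of subspaces whose codimensions sum to at most $r$. Given such subspaces, expanding $T$ in adapted bases yields the decomposition.

**Lemma 3.3** *Fix $s\ge1$. Given a rational $B$, one can find in polynomial time one of the following:*

(i) *rational vectors $x_1,\dots,x_s,y_1,\dots,y_s$ such that the $s^2$ vectors $B(x_i)y_j$ are linearly independent;*

(ii) *a rational slice decomposition with at most $2s^2+s$ terms.*

*Alternative* (i) *is impossible if the real slice rank is less than $s$.*

*Proof* Put $\omega=(x_1,\dots,x_s,y_1,\dots,y_s)$. Let $C(\omega)$ be the matrix with columns $B(x_i)y_j$, and let $\rho$ be its maximal rank. If $\rho=s^2$, we obtain (i).

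Otherwise Cramer's rule gives a nonzero polynomial vector $c(\omega)=(c_{ij}(\omega))$ with $C(\omega)c(\omega)\equiv0$. Fix $(i_0,j_0)$ with $c_{i_0j_0}\not\equiv0$, and put

$$\xi(\omega)=\sum_i c_{ij_0}(\omega)x_i .$$

Differentiating $Cc\equiv0$ with respect to $y_{j_0}$ shows that $\operatorname{Im}B(\xi(\omega))\subseteq\operatorname{Im}C(\omega)$. Thus $B(\xi(\omega))$ has rank at most $\rho$. Choose a rational $\bar\omega$ at which this rank is maximal and $c_{i_0j_0}(\bar\omega)\ne0$. Set

$$\bar B=B(\xi(\bar\omega)),\quad X'=\operatorname{Im}D\xi(\bar\omega),\quad Y'=\operatorname{Ker}\bar B,\quad\Lambda'=\operatorname{Ker}\bar B^T.$$

The subspaces $Y'$ and $\Lambda'$ have codimension at most $\rho<s^2$. Varying $x_{i_0}$ alone shows that $X'+\operatorname{span}\{\bar x_1,\dots,\bar x_s\}=\mathbb R^n$, so $X'$ has codimension at most $s$.

The rank of $B(\xi(\omega))$ is constant near $\bar\omega$. Hence each $y\in Y'$ extends to a smooth $y(\omega)\in\operatorname{Ker}B(\xi(\omega))$. Differentiating $B(\xi(\omega))y(\omega)=0$ gives $B(x)y\in\operatorname{Im}\bar B$ for all $x\in X'$. So $T$ vanishes on $X'\times Y'\times\Lambda'$, and (ii) follows.

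For fixed $s$, only polynomially many minors are involved, and they have bounded degree. They can be expanded in polynomial time. An integer point at which a nonzero polynomial of bounded degree does not vanish is found by fixing its variables one at a time. This proves the time bound.

Finally, suppose that (i) holds and that $T$ vanishes on $X'\times Y'\times\Lambda'$, with codimensions $\alpha+\beta+\gamma<s$. The space $\operatorname{span}\{x_i\}\cap X'$ has dimension at least $s-\alpha>\gamma$, and $\operatorname{span}\{y_j\}\cap Y'$ contains some $y\ne0$. By (i), the map $x\mapsto B(x)y$ is injective on the first space. Its values lie in $(\Lambda')^\perp$, which has dimension $\gamma$. This is a contradiction. $\square$

We can now give the exact optimality test.

**Theorem 3.2** *Fix a bound on $\sigma$, where $r$ is the real slice rank. Each of the following can be done in polynomial time.*

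(a) *Decide whether BP* (1) *is feasible, compute its infimum, decide whether it is attained, and if so compute an optimal solution.*

(b) *Decide whether a given real algebraic point is feasible, locally optimal, strictly locally optimal, globally optimal or B-stationary.*

(c) *Suppose that $f$ is affine in $y$ and $U$ involves only $x$. For the pessimistic objective $\varphi(x)=\sup_{y\in S(x)}f(x,y)$ on $X=\{x\in U:S(x)\neq\emptyset\}$, compute the infimum, and decide whether a given real algebraic $\bar x\in X$ is a local or global minimizer.*

(d) *Decide whether $S$ is Lipschitz-like at a given real algebraic point of its graph, and if so compute the exact bound.*

*If a rational slice decomposition with $r$ terms is supplied, the tests in* (b) *take time $L^{O(\sigma^2)}$. If moreover SCQ holds at every $x$, they take time $L^{O(\sigma)}$.*

*Proof* By Lemma 3.3 we may assume that a rational decomposition with boundedly many terms is given. By Theorem 3.1, the feasible set $\mathcal F$ of (1) has a formula of length $O(\sigma^2)$, or $O(\sigma)$ under SCQ.

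A real algebraic point costs only boundedly many atoms, whatever its degree $d$. Indeed, the atoms

$$\pi_0=1,\qquad(\pi_1,\dots,\pi_d)=\theta(\pi_0,\dots,\pi_{d-1})$$

define the powers of $\theta$. The equation $g_0(\theta)=0$ and the coordinates of the point are linear in $\pi$, and two inequalities isolate $\theta$.

We begin with (b). For the given point $\bar\zeta$, let

$$\Delta=\{(f(\zeta)-f(\bar\zeta),\ \|\zeta-\bar\zeta\|^2):\zeta\in\mathcal F\}\subseteq\mathbb R^2 .$$

Lemma 3.1(b) gives a quantifier-free description of $\Delta$ within the stated time. The point is feasible exactly when $(0,0)\in\Delta$. A feasible point is locally optimal if and only if

$$\exists\delta>0\ \ \forall(a,\rho)\in\Delta:\quad\rho<\delta\ \Rightarrow\ a\ge0. \tag{8}$$

For strict local optimality, use the implication $0<\rho<\delta\Rightarrow a>0$. Global optimality means $a\ge0$ on $\Delta$. B-stationarity means that for every $\varepsilon>0$ there is $\delta>0$ such that $\rho<\delta$ and $a<0$ imply $a^2\le\varepsilon\rho$. These sentences have boundedly many variables. By Proposition 2.1 they are decided in time polynomial in the size of the description of $\Delta$.

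(a) Lemma 3.1(b) describes $f(\mathcal F)\subseteq\mathbb R$. Univariate root isolation then gives its infimum $v$ and decides attainment. If $v$ is attained, the relation "$\zeta\in\mathcal F$ and $f(\zeta)=v$" has a formula of bounded length and polynomial size. Apply Lemma 3.1(a) and Proposition 2.2.

(c) The relation "$x\in X$ and $t\ge\varphi(x)$" holds exactly when $x\in U$ and some $y$ satisfies relation (b) of Theorem 3.1 with $c=-\nabla_yf(x,y)$ and $\gamma=t-f(x,y)$. Attainment of the supremum is not needed. We can therefore compute

$$\Delta'=\{(t,\|x-\bar x\|^2):x\in X,\ t\ge\varphi(x)\}.$$

Its first projection gives the infimum, for any choice of $\bar x$. A point $\bar x\in X$ is a local minimizer exactly when there is $\delta>0$ such that $(t,\rho)\in\Delta'$ and $\rho<\delta$ imply $(t,0)\in\Delta'$. For global optimality, omit the restriction on $\rho$.

(d) Let $(\bar x,\bar y)$ be the given point, and take an integer $R>\|\bar y\|$ of polynomial bit size. Add the cone constraint $\|y\|\le R$ to (2), and call the resulting mappings $\Omega_R$ and $S_R$. By convexity, $S_R$ and $S$ have the same graph near $(\bar x,\bar y)$.

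By compactness, $S_R(x)$ is empty exactly when $\Omega_R(x)$ is empty. By strict separation, this happens exactly when

$$\exists\lambda\in\mathcal K^*:\quad\langle\lambda,b(x)\rangle+R\|A(x)^T\lambda\|<0 .$$

This relation has length $O(\sigma)$. So we can compute $\Delta_1=\{\|x-\bar x\|^2:S_R(x)=\emptyset\}$.

A point $y'$ is the projection of $y$ onto $S_R(x')$ exactly when $y'\in S_R(x')$ and $\langle y'-y,y''-y'\rangle\ge0$ for all $y''\in S_R(x')$. This is an instance of Theorem 3.1(b). So we can compute the set $\Delta_2$ of all triples

$$\big(\|y-y'\|^2,\ \|x-x'\|^2,\ \|x-\bar x\|^2+\|x'-\bar x\|^2+\|y-\bar y\|^2\big),$$

where $y\in S_R(x)$ and $y'$ is that projection.

Now $S$ is Lipschitz-like with constant $\kappa$ exactly when there is $\delta>0$ such that $\Delta_1\cap[0,\delta)=\emptyset$ and $a\le\kappa^2a'$ for all $(a,a',\rho)\in\Delta_2$ with $\rho<\delta$. Proposition 2.1 computes the set of such $\kappa$. $\square$

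**Remark 3.1** For the local questions, only active constraints count. A cone whose constraint value at $(\bar x,\bar y)$ is an interior point can be deleted from (2) without changing $\operatorname{gph}S$ nearby, by convexity. Inactive upper level inequalities can be deleted too.

We turn to the converse. Call an instance *regular* if it has the following properties:

- $\mathcal K$ is a single second-order cone, $U$ is the whole space and $b$ is constant;
- $\psi$ is linear and $f$ is convex;
- $S$ is a single-valued polynomial map, and SCQ, CNC and SC hold along its entire graph.

**Lemma 3.4** *Write $x=(\tau,u)\in\mathbb R\times\mathbb R^{n-1}$. Let $\tilde h:\mathbb R^n\times\mathbb R^n\to\mathbb R^l$ be rational and bilinear, and put $h(x)=\tilde h(x,x)$. Assume that every sequence $u^j$ with $h(1,u^j)\to0$ is bounded.*

*Then one can construct in polynomial time a regular instance and a rational B-stationary point that is locally optimal if and only if $h(1,\cdot)$ has no zero. A slice decomposition of $\langle\lambda,\tilde h(x,v)\rangle$ with $r$ terms yields one for the instance with $r+2$ terms.*

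*Proof* For $y'=(\eta,v,w)\in\mathbb R^7\times\mathbb R^n\times\mathbb R^l$, write the system

$$\eta_0=1,\qquad\eta_j=\tau\eta_{j-1}\ \ (1\le j\le6),\qquad v=\eta_0x,\qquad w=\tilde h(x,v)$$

as $G(x)y'=e$. The matrix $G(x)$ is affine in $x$ and unit lower triangular. The second and third groups of equations contribute one slice term each. Take as the lower level

$$\min_{(y_0,y')}\ y_0\quad\text{s.t.}\quad(y_0,\ 1,\ G(x)y'-e)\in\mathcal K^p .$$

Its unique solution is $y_0=1$, $y'=G(x)^{-1}e$, which is polynomial in $x$.

Taking $y_0$ large gives SCQ. At the solution, $z=(1,1,0)$, and $\operatorname{lin}T_{\mathcal K}(z)$ is the hyperplane on which the first two coordinates agree. The range of $A(x)$ contains $(1,0,0)$, so CNC holds. The only multiplier is $(-1,1,0)$, so SC holds.

Let $f=\|w\|^2-\eta_6$. On $\operatorname{gph}S$ it equals

$$\Phi(x)=\|h(x)\|^2-\tau^6 .$$

Since $\nabla\Phi(0)=0$, the point $(0,S(0))$ is B-stationary. If $h(1,u)=0$, then $\Phi(\tau,\tau u)=-\tau^6$, and the point is not locally optimal. If $h(1,\cdot)$ has no zero, the boundedness assumption gives $\|h(1,\cdot)\|^2\ge c$ for some $c>0$. By homogeneity, $\Phi(x)\ge c\tau^4-\tau^6\ge0$ near the origin. $\square$

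A class $\mathcal T$ of rational trilinear forms is *closed under substitutions* if, together with $T$, it contains $T(\Theta_1x,\Theta_2y,\Theta_3\lambda)$ for all rational matrices $\Theta_i$ of compatible sizes.

**Theorem 3.3** *Fix $k\ge1$ and $\ell\ge0$, and let $\mathcal T$ be closed under substitutions. Consider deciding whether a rational point is locally optimal for an instance of* (1) *with at most $k$ cones, at most $\ell$ upper level inequalities, and coupling form in $\mathcal T$.*

(a) *If the slice rank is bounded on $\mathcal T$, the problem is solvable in polynomial time.*

(b) *Otherwise it is $\forall\mathbb R$-complete. It remains $\forall\mathbb R$-hard for B-stationary points of regular instances.*

*Proof* Part (a) is contained in Theorem 3.2. We prove (b) in three steps.

Step 1. We show that $\mathcal T$ contains every rational trilinear form. Let $T'$ be such a form, and let $s$ bound the dimensions of its first two arguments. Some $T\in\mathcal T$ has slice rank greater than $2s^2+s$, so alternative (i) of Lemma 3.3 holds for $T$. By linear independence, there is a rational matrix $\Theta_3$ with

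$$\langle\Theta_3\lambda,B(x_i)y_j\rangle=T'(e_i,e_j,\lambda)$$

for all $\lambda$ and all unit vectors $e_i,e_j$ of the respective spaces. With $\Theta_1e_i=x_i$ and $\Theta_2e_j=y_j$, the form $T'$ is a substitution of $T$.

Step 2. Take an instance of Proposition 2.3(a). Add a slack variable, and an equation stating that the enlarged vector $u$ has $\|u\|^2=1$. Homogenize with $\tau$ to obtain $h$. The sphere equation ensures the boundedness assumption of Lemma 3.4. That lemma and Step 1 give $\forall\mathbb R$-hardness.

Step 3. It remains to prove membership in $\forall\mathbb R$. By (3), feasibility of a rational $\bar\zeta$ is a universal sentence. Apply Theorem 3.1 with the trivial $n$-term decomposition of $B$. Then

$$\Sigma=\{\|\zeta-\bar\zeta\|^2:\zeta\in\mathcal F,\ f(\zeta)<f(\bar\zeta)\}$$

has an existential description of polynomial size and degree two. By Proposition 2.1 and Cauchy's root bound, a positive infimum of $\Sigma$ exceeds $2^{-2^{P(L)}}$ for a fixed polynomial $P$. This number is defined by $P(L)$ squarings. Hence $\inf\Sigma=0$, which is the failure of local optimality, is equivalent to an existential sentence of polynomial size. $\square$

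The exponent $O(\sigma)$ in Theorem 3.2 cannot be improved in order, in either $k$ or $r$.

**Theorem 3.4** *Assume ETH. For no computable $g$ can local optimality be decided in time $g(\sigma)L^{o(\sigma)}$, even if $\ell=0$, SCQ holds at every $x$, and a slice decomposition is supplied. This is true both for regular instances, where $k=1$, and for instances with $r=0$.*

*Proof* Take a graph on $\{1,\dots,N\}$ and a number $q\le N$. Put $\Gamma_{jj'}=0$ if $jj'$ is an edge, and $\Gamma_{jj'}=1$ otherwise, including on the diagonal. By Proposition 2.3(b), it suffices to give reductions from $q$-clique with $\sigma=O(q)$.

*Regular instances.* Let $x=(\tau,t_1,\dots,t_q,u^1,\dots,u^q)$ with $u^i\in\mathbb R^N$, and let $D=\operatorname{diag}(1,\dots,N)$. Let $h$ consist of

$$\tau Du^i-t_iu^i,\qquad\|u^i\|^2-\tau^2,\qquad\tau\langle\mathbf 1,u^i\rangle-\tau^2\qquad(i\le q),$$

together with $\sum_{i<i'}\langle u^i,\Gamma u^{i'}\rangle$.

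At $\tau=1$, the first three groups vanish exactly when each $u^i$ is a coordinate vector $e_j$ and $t_i=j$. The last form then vanishes exactly when the chosen vertices form a $q$-clique. If $h\to0$ at $\tau=1$, then $\|u^i\|\to1$, and so the $t_i$ stay bounded.

The evident bilinearization has at most $3q+2$ slice terms: one for all the vectors $\tau Du^i$, one for each $t_iu^i$, and one for each scalar form. Apply Lemma 3.4.

*Instances with $r=0$.* Let $P$ be the matrix of order $N+1$ with $P(1,0)=-(1,0)$ and $P(1,e_j)=j(1,e_j)$. Let the lower level minimize $\frac12\|y\|^2-\langle x,y\rangle$ over $y=(y^1,\dots,y^q)\in(\mathcal K^{N+1})^q$. Define $U$ by the linear equations

$$x^i=y^i-JPy^i\quad(i\le q),\qquad y^1_0=\dots=y^q_0 .$$

On $U$, lower level optimality says that $y^i$ and $JPy^i$ are orthogonal elements of $\mathcal K^{N+1}$. If $y^i\neq0$, then $JPy^i\ne0$, and hence $Py^i=ty^i$ with $t>0$. So $y^i$ is a positive multiple of some $(1,e_j)$. Conversely, all such multiples satisfy the optimality condition.

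The feasible set therefore consists of the rays $y^i=\tau(1,e_{j_i})$, $\tau\ge0$, with $x$ determined linearly by $y$. Take

$$f=\sum_{i<i'}\langle y^i_1,\Gamma y_1^{i'}\rangle-\tfrac12(y_0^1)^2 .$$

On such a ray, $f=\tau^2\big(\sum_{i<i'}\Gamma_{j_ij_{i'}}-\frac12\big)$. The origin is thus locally optimal exactly when there is no $q$-clique. $\square$

We end with the example announced in the introduction.

**Example 3.1** Let $x\in\mathbb R$ and $f(x,y)=-x-y_1$, and let the lower level be

$$\min_{(y_0,y_1)}\ y_0\quad\text{s.t.}\quad\big(y_0,\ 1,\ (1+x)y_1-1\big)\in\mathcal K^3 .$$

For $x>-1$ we have $S(x)=\{(1,1/(1+x))\}$, and on this graph $f=-1-x^2/(1+x)$. So $(\bar x,\bar y)=(0,1,1)$ is a strict local *maximizer*.

All hypotheses of [1], Theorem 3.2 hold at this point. The functions $f$ and $\psi$ are linear. SCQ, CNC and SC follow as in Lemma 3.4, with $\bar z=(1,1,0)$ and $\bar\lambda=(-1,1,0)$. Near $(\bar z,\bar\lambda)$, the graph of $N_{\mathcal K^3}$ is the manifold

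$$\big(\rho(1,\cos\alpha,\sin\alpha),\ \mu(-1,\cos\alpha,\sin\alpha)\big).$$

After eliminating $\lambda$, the perturbed KKT system consists of five smooth equations whose Jacobian in $(y_0,y_1,\rho,\mu,\alpha)$ is invertible. The implicit function theorem gives the calmness assumed in [1].

Take $u=(0,1)$ and $w=(0,0,1)$. The pair $(w,-A(0)u)$ is normal to the manifold above, so $w\in D^*N_{\mathcal K^3}(\bar z,\bar\lambda)(A(0)u)$. Condition (23) of [1] becomes

$$(-1,0,-1)+0+(1,0,1)=0,$$

which is true. The sufficiency assertion of that theorem therefore fails. Here $k=r=1$, and test (8) rejects the point.

## 4 Conclusion

For quadratic bilevel programs with a bounded number of second-order cones and upper level inequalities, bounded slice rank gives a necessary and sufficient local optimality test that runs in polynomial time and needs no constraint qualification. On classes closed under substitutions, unbounded slice rank makes the same question $\forall\mathbb R$-complete, even for regular instances with one cone. Unless $\mathrm P=\forall\mathbb R$, no condition checkable in polynomial time can characterize local optimality on such a class.

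The algorithms use real quantifier elimination, and we do not claim that they are practical. Two questions remain open. The first is whether the exponent $O(\sigma^2)$ can be lowered to $O(\sigma)$ without Slater's condition. The second is whether membership in the limiting coderivative of $S$, like membership in the regular one, is decidable in polynomial time for bounded $\sigma$.
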